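# A Short Convergence Proof for Stochastic Primal-Dual Optimization with Adaptive Coordinate Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study SPDC-AIS, the adaptively sampled primal-dual coordinate method of Liu et al. (2021), and give a short, self-contained proof of its linear convergence theorem with the same step sizes and rate. The proof uses one proximal inequality, one conditional average, and one summation by parts. It needs neither a virtual update of all dual coordinates nor a Lyapunov function with cross terms. We also show that the published initial constant requires the theorem's sampling condition at the first iteration, where the original proof uses it tacitly. A variant of our argument gives linear convergence without that condition at any iteration.

*Keywords:* primal-dual methods; adaptive sampling; linear convergence; summation by parts

## 1. Introduction

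Training a regularized linear predictor on feature vectors $a_1,\dots,a_n\in\mathbb R^d$ amounts to solving

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x).\tag{1}$$

Throughout, each loss $\phi_i$ is convex and $(1/\gamma)$-smooth, and $g$ is proper, closed, and $\lambda$-strongly convex, where $\gamma,\lambda>0$. The squared and smoothed hinge losses have $\gamma=1$, and the logistic loss has $\gamma=4$. The conjugates $\phi_i^*$ are $\gamma$-strongly convex (Hiriart-Urruty and Lemaréchal, 2012, Chapter E, Theorem 4.2.2). If $A$ has rows $a_i^\top$, the primal-dual form of (1) is

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^n}\ \frac1n y^\top Ax-\frac1n\sum_{i=1}^n\phi_i^*(y_i)+g(x),\tag{2}$$

and its unique saddle point $(x^*,y^*)$ satisfies

$$-\tfrac1nA^\top y^*\in\partial g(x^*),\qquad \langle a_i,x^*\rangle\in\partial\phi_i^*(y_i^*)\quad(i=1,\dots,n).\tag{3}$$

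SPDC (Zhang and Xiao, 2017) solves (2) by randomizing the dual step of the method of Chambolle and Pock (2011). Its analysis covers uniform and fixed weighted sampling, and Shibagaki and Takeuchi (2017) obtained complexity bounds for general fixed distributions. In SPDC-AIS (Liu et al., 2021), the distribution depends on the past iterates. The main result for this method, their Theorem 1, is linear convergence under a condition on successive distributions.

The existing proof has three stages. It imports a one-step estimate from Zhang and Xiao (2017), whose derivation passes through a virtual update of every dual coordinate. It then contracts a four-term Lyapunov function containing a bilinear term and a lagged primal increment. Lastly, it bounds this function from below. The same function appears in Shibagaki and Takeuchi (2017). Virtual updates and Lyapunov functions with cross terms also underlie the analyses of related methods by Chambolle et al. (2018) and Xiao and Liu (2026).

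In this paper, we dispense with both devices. We keep the dual estimate on the coordinate actually drawn, so the only quantity to be averaged depends on the old iterate. We then sum the estimates *before* bounding any inner product. One completed square eliminates each primal increment, including the last, so no separate lower bound is needed.

The tools themselves are known. Lemma 1 below is the standard proximal inequality. Geometrically weighted sums are used by Chambolle and Pock (2011) and Lan and Zhou (2018). Bounding a sum by the variation of successive search directions, with a fictitious final direction equal to zero, is familiar from optimistic online learning (Chiang et al., 2012; Rakhlin and Sridharan, 2013; Orabona, 2019).

Section 2 contains the entire proof. Section 3 gives supplementary results on the sampling condition.

## 2. CONVERGENCE UNDER ADAPTIVE SAMPLING

In this section, we recall the algorithm and prove the theorem. All norms are Euclidean, and $R:=\max_i\|a_i\|>0$.

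### 2.1. SPDC-AIS

**Algorithm 1** SPDC-AIS (Liu et al., 2021)

**Input:** $x^0,y^0$; $\tau,\sigma,\theta,\kappa>0$; weights $\delta_t\in[\underline\delta,\bar\delta]\subset[0,1)$.

**Initialize:** $\bar x^0=x^0$ and $\pi_1=\dots=\pi_n=1$.

**For** $t=0,1,2,\dots$:

1. Set $p_k^t=(1-\delta_t)/n+\delta_t|\pi_k|^\kappa/\sum_l|\pi_l|^\kappa$ for each $k$. (If $\pi=0$, we take $p^t$ uniform.)
2. Draw $i=i_t$ from $p^t$, leave the other dual coordinates unchanged, and compute

$$y_i^{t+1}=\arg\max_\beta\Big\{\langle a_i,\bar x^t\rangle\beta-\phi_i^*(\beta)-\frac{np_i^t}{2\sigma}(\beta-y_i^t)^2\Big\},\tag{4}$$

$$x^{t+1}=\arg\min_x\Big\{\Big\langle\frac{A^\top y^t}{n}+e^t,x\Big\rangle+g(x)+\frac{\|x-x^t\|^2}{2\tau}\Big\},\quad\text{where } e^t=\frac{y_i^{t+1}-y_i^t}{np_i^t}\,a_i.\tag{5}$$

3. Set $\pi_i=np_i^t(y_i^{t+1}-y_i^t)/\sigma$ and $\bar x^{t+1}=x^{t+1}+\theta(x^{t+1}-x^t)$.

We use only three properties of the sampling rule: $p^0$ is uniform, $p^t$ is determined by $i_0,\dots,i_{t-1}$, and $np_k^t\ge1-\bar\delta$. We write $\mathbb E_t$ for expectation given $i_0,\dots,i_{t-1}$. Each iterate takes finitely many values, so all expectations are finite.

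### 2.2. Convergence Analysis

Let $p^{-1}$ be uniform, and define

$$Q_t(v)=\sum_{k=1}^n\Big(\frac1{2\sigma}+\frac{\gamma}{np_k^t}\Big)v_k^2 .$$

**Theorem 1.** *Run Algorithm 1 with*

$$\tau=\frac{1-\bar\delta}{2R}\sqrt{\frac{\gamma}{n\lambda}},\quad \sigma=\frac{1-\bar\delta}{2R}\sqrt{\frac{n\lambda}{\gamma}},\quad \theta=1-\mu,\quad \mu=\min\Big\{\frac{2\lambda\tau}{1+2\lambda\tau},\frac{\gamma}{n/\sigma+n/(1-\bar\delta)}\Big\}.\tag{6}$$

*Assume that for every $t\ge1$, almost surely or merely in expectation,*

$$Q_t(y^t-y^*)-\frac\gamma n\|y^t-y^*\|^2\le\theta\,Q_{t-1}(y^t-y^*).\tag{7}$$

*Then, for every $T\ge1$,*

$$\begin{aligned}&\mathbb E\Big[\Big(\frac1{2\tau}+\lambda\Big)\|x^T-x^*\|^2+\Big(\frac1{4\sigma}+\frac\gamma n\Big)\|y^T-y^*\|^2\Big]\\&\qquad\le\theta^T\Big[\Big(\frac1{2\tau}+\lambda\Big)\|x^0-x^*\|^2+C\|y^0-y^*\|^2\Big],\end{aligned}\tag{8}$$

*where $C=\theta^{-1}\big(\frac1{2\sigma}+\gamma-\frac\gamma n\big)$. If (7) also holds at $t=0$, then (8) holds with $C=\frac1{2\sigma}+\gamma$.*

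Condition (7) is condition (15) of Liu et al. (2021), and (8) with $C=\frac1{2\sigma}+\gamma$ is exactly their conclusion. They state the condition for $t\ge1$, but their recursion also uses it at $t=0$. Section 3.1 shows that this case is automatic when $\gamma\le1/(1-\bar\delta)$, and that their conclusion can fail without it.

We begin with the inequality that governs both updates.

**Lemma 1.** *Let $f$ be proper, closed, and $m$-strongly convex, let $-b^*\in\partial f(z^*)$, and let $z^+$ minimize $f(\cdot)+\langle b,\cdot\rangle+\|\cdot-z\|^2/(2\eta)$, where $\eta>0$. Then*

$$\Big(\frac1{2\eta}+m\Big)\|z^+-z^*\|^2+\frac{\|z^+-z\|^2}{2\eta}\le\frac{\|z-z^*\|^2}{2\eta}-\langle b-b^*,z^+-z^*\rangle .$$

*Proof.* Since $(z-z^+)/\eta-b\in\partial f(z^+)$, strong monotonicity of $\partial f$ gives

$$\langle (z-z^+)/\eta-b+b^*,\,z^+-z^*\rangle\ge m\|z^+-z^*\|^2 .$$

Now substitute $2\langle z-z^+,z^+-z^*\rangle=\|z-z^*\|^2-\|z^+-z\|^2-\|z^+-z^*\|^2$. □

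Write $u^t=x^t-x^*$, $\bar u^t=\bar x^t-x^*$, and $v^t=y^t-y^*$ for the errors. Let $h^t=x^t-x^{t-1}$, with $h^0=0$. The error in the search direction of (5) is

$$w^t=r^t+e^t,\qquad\text{where } r^t=A^\top v^t/n .$$

We track the weighted squared distance

$$D_t=X_t+Y_t,\qquad X_t=\Big(\frac1{2\tau}+\lambda\Big)\|u^t\|^2,\qquad Y_t=Q_{t-1}(v^t)\ \ (t\ge1),\qquad Y_0=C\|v^0\|^2 .$$

In either case of the theorem, the expected left side of (7) is at most $\theta\,\mathbb E Y_t$ for all $t\ge0$. Moreover, $4\tau\sigma R^2=(1-\bar\delta)^2$. Together with $np_k^t\ge1-\bar\delta$ and $\|A^\top v\|^2\le nR^2\|v\|^2$, this gives

$$\tau\|e^t\|^2\le\frac{\|v^{t+1}-v^t\|^2}{4\sigma},\qquad \tau\|r^t\|^2\le\frac{(1-\bar\delta)^2}{4n\sigma}\|v^t\|^2\le\frac{\|v^t\|^2}{4\sigma}.\tag{9}$$

**Proposition 1.** *Under the assumptions of Theorem 1, for every $t\ge0$,*

$$\mathbb E[D_{t+1}-\theta D_t]\le\mathbb E\Big[\langle w^t,\theta h^t-h^{t+1}\rangle-\frac{\|h^{t+1}\|^2}{2\tau}-2\tau\|e^t\|^2\Big].\tag{10}$$

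*Proof.* Apply Lemma 1 to (5), with $f=g$ and $b^*$ given by (3). Since $\theta\ge1/(1+2\lambda\tau)$,

$$X_{t+1}+\frac{\|h^{t+1}\|^2}{2\tau}\le\theta X_t-\langle w^t,u^{t+1}\rangle.\tag{11}$$

Next, put $i=i_t$ and $p=p_i^t$. Apply Lemma 1 to (4), with $f=\phi_i^*/(np)$, $\eta=\sigma$, and $b-b^*=-\langle a_i,\bar u^t\rangle/(np)$:

$$\Big(\frac1{2\sigma}+\frac\gamma{np}\Big)(v_i^{t+1})^2+\frac{\|v^{t+1}-v^t\|^2}{2\sigma}\le\frac{(v_i^t)^2}{2\sigma}+\Big\langle\frac{v_i^ta_i}{np}+e^t,\bar u^t\Big\rangle.\tag{12}$$

The other coordinates do not move, so (12) and (9) yield

$$Q_t(v^{t+1})+2\tau\|e^t\|^2\le Q_t(v^t)+\langle e^t,\bar u^t\rangle+\frac{v_i^t\langle a_i,\bar u^t\rangle-\gamma(v_i^t)^2}{np_i^t}.$$

The index $i$ is drawn with probability $p_i^t$, so the last fraction has conditional mean $\langle r^t,\bar u^t\rangle-\frac\gamma n\|v^t\|^2$. Hence, by (7),

$$\mathbb E\big[Y_{t+1}+2\tau\|e^t\|^2\big]\le\mathbb E\big[\theta Y_t+\langle w^t,\bar u^t\rangle\big].$$

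Add the expectation of (11), and use $\bar u^t-u^{t+1}=\theta h^t-h^{t+1}$. □

It remains to sum these estimates.

*Proof of Theorem 1.* Fix $T$. The vector $e^T$ does not occur in (10) for $t<T$, so we may redefine $e^T:=-r^T$, which makes $w^T=0$. Since $r^{t+1}-r^t=p_{i_t}^te^t$,

$$w^{t+1}-w^t=e^{t+1}-(1-p_{i_t}^t)e^t\qquad(0\le t<T).\tag{13}$$

Multiply (10) by $c_t=\theta^{T-1-t}$ and sum over $0\le t<T$. Because $\theta c_t=c_{t-1}$ and $h^0=w^T=0$, summation by parts gives

$$\begin{aligned}\mathbb E D_T-\theta^TD_0&\le\mathbb E\sum_{t=0}^{T-1}c_t\Big[\langle w^{t+1}-w^t,h^{t+1}\rangle-\frac{\|h^{t+1}\|^2}{2\tau}-2\tau\|e^t\|^2\Big]\\&\le\mathbb E\sum_{t=0}^{T-1}c_t\Big[\frac\tau2\|w^{t+1}-w^t\|^2-2\tau\|e^t\|^2\Big]\\&\le\tau\,\mathbb E\sum_{t=0}^{T-1}c_t\big[\|e^{t+1}\|^2-\|e^t\|^2\big]\ \le\ \tau\,\mathbb E\|r^T\|^2 .\end{aligned}\tag{14}$$

The second inequality completes the square. The third uses (13) and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. The last holds because $0<c_0\le\dots\le c_{T-1}=1$ and $e^T=-r^T$.

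Finally, $\tau\|r^T\|^2\le\|v^T\|^2/(4\sigma)$ by (9), and $Y_T\ge(\frac1{2\sigma}+\frac\gamma n)\|v^T\|^2$ because $p_k^{T-1}\le1$. Thus (14) implies (8). □

## 3. THE SAMPLING CONDITION

In this section, we examine when (7) is needed. Nothing here is used in the proof above.

### 3.1. The First Iteration

For $y^0\ne y^*$, condition (7) at $t=0$ reads $\mu(\frac1{2\sigma}+\gamma)\le\gamma/n$. By (6), this holds whenever

$$\gamma\le\frac1{1-\bar\delta}+\frac1{2\sigma}.$$

This covers the squared and smoothed hinge losses for every $\bar\delta$. It also covers the logistic loss at the value $\bar\delta=0.8$ used in the experiments of Liu et al. (2021). For general $\gamma$, the case $t=0$ cannot be omitted.

**Example 1.** Let $n=2$, $d=1$, $a_1=0$, $a_2=1/60$, $g(x)=x^2/2$, and $\phi_i^*(y)=9y^2+2|y|$. Take $\delta_t=\bar\delta=9/10$. Then $\lambda=1$ and $\gamma=18$, and (6) gives $\tau=9$, $\sigma=1$, and $\theta=2/11$. The saddle point is the origin.

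Start from $x^0=0$ and $y^0=(1,0)$. Both $x^t$ and $y_2^t$ remain zero. When coordinate 1 is first drawn, its update minimizes $9\beta^2+2|\beta|+p_1^t(\beta-1)^2$, so it becomes zero and stays there. From then on, (7) is trivial.

If $t\ge1$ and coordinate 1 has not yet been drawn, then $\pi=(1,0)$ and $p_1^t=19/20$. The left side of (7) is $\frac12+\frac9{19}<1$, while the right side is at least $\frac2{11}(\frac12+9)>1$. Thus (7) holds on every sample path for all $t\ge1$.

At $T=1$, however, the left side of (8) equals $\frac12(\frac14+9)=\frac{37}8$. With $C=\frac1{2\sigma}+\gamma$, the right side is only $\frac2{11}(\frac12+18)=\frac{37}{11}$.

### 3.2. Convergence without the Condition

Condition (7) arises because the weights in $Q_t$ vary with $t$. At the cost of constants in the rate, the same summation works with fixed weights.

**Theorem 2.** *Let $0<\bar\delta<1$, choose $\tau,\sigma$ as in (6), and choose $\theta\in[1-\nu,1)$, where*

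$$\frac1\nu=\frac n{2\sigma\gamma}+\frac{2n}{\bar\delta(1-\bar\delta)}=\frac1{1-\bar\delta}\Big(R\sqrt{\frac n{\lambda\gamma}}+\frac{2n}{\bar\delta}\Big).$$

*Then, without assuming (7), for every $T\ge1$,*

$$\mathbb E\Big[X_T+\Big(\frac1{2\sigma}-\frac{(1-\bar\delta)^2}{4n\sigma}\Big)\|v^T\|^2\Big]\le\theta^T\Big[X_0+\frac{\|v^0\|^2}{2\sigma}\Big].\tag{15}$$

*In particular, if $R^2/(\lambda\gamma)\ge4n/\bar\delta^2$, then (8) holds with the parameters (6) and $C=\frac1{2\sigma}+\gamma$, whether or not (7) does.*

*Proof.* Since $\sigma\gamma=n\lambda\tau$, we have $1/\nu\ge1+1/(2\lambda\tau)$, so (11) remains valid.

Put $i=i_t$, $p=p_i^t$, $\xi=v_i^{t+1}-v_i^t$, and $\hat e^t=\mathbb E_te^t$. If $\xi_k$ is the value of $\xi$ when $i_t=k$, then $\hat e^t=\frac1n\sum_k\xi_ka_k$. Hence

$$\tau\|\hat e^t\|^2\le\frac{\tau R^2}n\sum_k\xi_k^2\le\frac{1-\bar\delta}{4\sigma}\,\mathbb E_t\xi^2 .$$

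Together with (9), this gives

$$\mathbb E_t\frac{\xi^2}{2\sigma}\ge\mathbb E_t\Big[\tau\|e^t\|^2+\tau\|\hat e^t\|^2+\frac{\bar\delta\xi^2}{4\sigma}\Big].\tag{16}$$

Since $v_i^t=v_i^{t+1}-\xi$, the Cauchy–Schwarz inequality and $np\ge1-\bar\delta$ imply

$$\frac\gamma{np}(v_i^{t+1})^2+\frac{\bar\delta\xi^2}{4\sigma}\ge\frac{(v_i^t)^2}{np/\gamma+4\sigma/\bar\delta}\ge\frac{\nu(v_i^t)^2}{2\sigma p}.\tag{17}$$

The right side has conditional mean $\nu\|v^t\|^2/(2\sigma)$.

Set $D_t'=X_t+\|v^t\|^2/(2\sigma)$. Take expectations in (11) and (12), add them, and insert (16) and (17). Since $h^t$ is known before $i_t$ is drawn, we obtain

$$\mathbb E[D'_{t+1}-\theta D'_t]\le\mathbb E\Big[\theta\langle r^t+\hat e^t,h^t\rangle-\langle w^t,h^{t+1}\rangle-\frac{\|h^{t+1}\|^2}{2\tau}-\tau\|e^t\|^2-\tau\|\hat e^t\|^2\Big].$$

Redefine $\hat e^T:=-r^T$ and sum as in (14). The vector paired with $h^{t+1}$ is now $\hat e^{t+1}-(1-p_{i_t}^t)e^t$, so

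$$\mathbb E D'_T-\theta^TD'_0\le\tau\,\mathbb E\sum_{t=0}^{T-1}c_t\big[\|\hat e^{t+1}\|^2-\|\hat e^t\|^2\big]\le\tau\,\mathbb E\|r^T\|^2 .$$

Now (9) gives (15).

For the last assertion, $R^2/(\lambda\gamma)\ge4n/\bar\delta^2$ is equivalent to $4\sigma\gamma\le\bar\delta(1-\bar\delta)$. This implies $\nu\ge\sigma\gamma/n\ge\mu$, so $\theta=1-\mu$ is admissible. It also implies $\frac{(1-\bar\delta)^2}{4n\sigma}+\frac\gamma n\le\frac1{4\sigma}$, so (15) yields (8). □

**Remark 1.** Liu et al. (2021) state a second theorem, for an idealized sampling rule. Its Assumption 1 requires the coordinate gradient maps $G_k$ to satisfy, at every $y$ and for some fixed $\rho>0$,

$$V(G):=\frac{\sum_k|G_k|^3}{\sum_k|G_k|}-\Big(\frac1n\sum_k|G_k|\Big)^2\ge\frac\rho n\|y-y^*\|^2.$$

This cannot hold at every $y$. As a function of $y_k$, each $\sigma G_k$ is a strict contraction minus the identity, hence surjective. All $G_k$ can therefore be made equal and nonzero at some $y\ne y^*$, where $V(G)=0$.

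Our proof does accommodate a version along the iterates. Let $4\tau\sigma R^2=1$ and $G_k=\xi_k/\sigma$, as in their equation (20). Suppose that $p_k^t=(1-\delta_t)/n+\delta_t|G_k|/\sum_l|G_l|$ and $V(G)\ge\rho\|v^t\|^2/n$. Their convexity bound $1/p_k^t\le(1-\delta_t)n+\delta_t\sum_l|G_l|/|G_k|$, used where $G_k\neq0$, gives

$$\mathbb E_t\Big[\frac{\xi^2}{2\sigma}-2\tau\|e^t\|^2\Big]\ge\frac\sigma2\sum_kG_k^2\Big(p_k^t-\frac1{n^2p_k^t}\Big)\ge\frac{\sigma\delta_t}2V(G).$$

Use this in place of the first bound in (9). Section 2.2 then proves (8) with $C=\frac1{2\sigma}+\gamma$ for any $\theta\in[1/(1+2\lambda\tau),1)$, provided that (7) holds for all $t\ge0$ with the subtracted coefficient $\gamma/n$ increased to $(\gamma+\sigma\underline\delta\rho/2)/n$.

## 4. Conclusion

We have proved the linear convergence theorem for SPDC-AIS directly from strong monotonicity. Averaging only a function of the old iterate removes the virtual dual update, and summing before estimating removes the augmented Lyapunov function. The argument also identifies the first-iteration requirement behind the published constant. For sufficiently ill-conditioned problems, it yields the published bound with no condition on successive sampling distributions.
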